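# Sharp convergence rates for PRIVIC, and the price of optimal statistical utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location-based services collect noisy positions both to answer queries and to learn how their users are distributed. PRIVIC, due to Biswas and Palamidessi, serves both purposes by alternating the Blahut-Arimoto algorithm (BA) with the iterative Bayesian update. Its convergence theorem identifies the output as a maximum likelihood estimate, but does not bound its distance from the truth. We prove that, with $n$ reports on a planar grid of $m$ locations and a bounded number of BA iterations per cycle, the worst-case earth mover's error of PRIVIC is $\Theta(\min\{m^{3/2}/\sqrt n,\ n^{-1/8}\})$. No estimator does better with BA mechanisms, however they are adapted. We then determine the trade-off between statistical utility and the objective of BA. Among geo-indistinguishable protocols that stay within $O(\Delta)$ of the optimal combination of leakage and distortion, with $n^{-1/3}\le\Delta\le1$, the minimax error is $\Theta(\min\{\sqrt{m(m+1/\Delta)/n},\ n^{-1/6}\})$. A variant of PRIVIC with one extra bit per user attains it.

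## 1. Introduction

Location data are both useful and sensitive, so they are often perturbed on the user's device before being sent. The usual guarantee is *geo-indistinguishability* (geo-ind) [2]. The noise affects two parties. Users lose *quality of service* (QoS), and the provider loses *statistical utility*, that is, accuracy in estimating the distribution of the true locations.

The *Blahut-Arimoto algorithm* (BA) [3] builds a mechanism that optimally trades *mutual information* (MI) against QoS, and this mechanism satisfies geo-ind [4]. However, BA takes as input the very distribution that the provider wants to learn. Biswas and Palamidessi [1] proposed PRIVIC to address this. It collects reports in cycles, re-estimates the distribution by the *iterative Bayesian update* (IBU), and feeds the estimate back to BA. At the end, it applies the *generalized IBU* (GIBU) [5] to all the reports.

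The main theorem of [1] states that this procedure converges to the unique *maximum likelihood estimate* (MLE). Its proof concerns the GIBU iterations on a fixed set of reports. It leaves open how close the MLE is to the true distribution, how this depends on the grid, and whether another protocol would do better. We answer these three questions.

**Contributions.** All the rates below are free of logarithmic factors.

1. We strengthen the invertibility of BA mechanisms, proved in [1], to a stability inequality that is uniform in the grid (Theorem 3.2).
2. We prove that PRIVIC converges to the true distribution at rate $\min\{m^{3/2}/\sqrt n,\ n^{-1/8}\}$, with no assumption on that distribution (Theorem 4.1). This is optimal among all protocols that use BA mechanisms (Theorem 4.2).
3. We give a variant, PRIVIC⁺, with rate $\min\{m/\sqrt n,\ n^{-1/6}\}$, which is optimal among all geo-ind protocols. Its mechanisms exceed the optimal MI-QoS cost by $O(1/m+n^{-1/3})$ on average, and no protocol with that rate can pay less. This is one point of a sharp trade-off (Section 5).

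**Related Work.** ElSalamouny and Palamidessi proved that GIBU maximizes the likelihood [5], and that IBU is consistent under suitable conditions when all users share one fixed mechanism [6]. Aydın and Yıldırım [7] proved posterior consistency for an adaptive randomized response on a fixed alphabet. These results give no rate for PRIVIC.

The closest quantitative results concern Wasserstein deconvolution of additive noise. For Laplace noise on the line, the MLE is studied in [8] and recently in [9]. Inversion inequalities in several dimensions appear in [10], [11], [12]. We follow the plan of that literature: bound the error on the output distribution, then invert. Its inequalities do not apply here, because they use a convolution on the whole space. A BA mechanism reports only grid points of the map, is normalized differently at each input, and changes with the data. To treat the boundary of the map, we adapt Savaré's variational difference-quotient method [13]. Our likelihood bound uses multiscale entropy estimates in the style of [14] and standard chaining [15].

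Duchi, Jordan and Wainwright [16] showed that adding Laplace noise is suboptimal for density estimation under local differential privacy. We borrow their use of randomized basis coefficients and of Assouad's method for interactive protocols. Wavelet mechanisms appear in [17], and one-bit reports with public randomness in [18]. The need to explore when a rate-distortion optimum is learned from its own outputs is discussed in [19], [20]. A conflict between regret and estimation is known for bandits [21].

**Plan of the paper.** Section 2 fixes the setting, and Section 3 studies a single BA mechanism. Sections 4 and 5 treat PRIVIC and PRIVIC⁺. Section 6 states the limitations and Section 7 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Locations and privacy

The map is $\Omega=[0,1]\times[0,b]$ with $1/2\le b\le1$, and $d$ is the Euclidean distance. The set $\mathcal X$ is an equispaced $k_1\times k_2$ grid in $\Omega$ containing its corners, with $k_1,k_2\ge2$ and $1/2\le k_1/k_2\le2$. Put $m=|\mathcal X|$ and $s=m^{-1/2}$. Both grid spacings lie in $[s/3,3s]$.

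**Definition 2.1 (Geo-ind [2]).** A mechanism $\mathcal M$ is $\epsilon$-*geo-ind* if $\mathbb P[\mathcal M(x)\in E]\le e^{\epsilon d(x,x')}\,\mathbb P[\mathcal M(x')\in E]$ for all $x,x'\in\mathcal X$ and all events $E$.

**Definition 2.2 (Protocol).** Users $t=1,\dots,n$ have i.i.d. locations with unknown distribution $\pi$ on $\mathcal X$. User $t$ sends one report through a mechanism $\mathcal M_t$, chosen from the earlier reports and the provider's own randomness. The protocol is $\epsilon$-geo-ind if every $\mathcal M_t$ is.

### 2.2. Statistical utility

For a signed measure $\sigma$, write $\langle\sigma,g\rangle=\int g\,d\sigma$, let $\|\sigma\|_1$ be its total variation norm, and set
$$W(\sigma)=\sup\{\langle\sigma,g\rangle:\ g:\mathbb R^2\to[-1,1]\text{ is 1-Lipschitz}\}.$$
As in [1], estimates are assessed by the *earth mover's distance* (EMD). Since $\Omega$ has diameter at most $\sqrt2$, Kantorovich duality gives $\mathrm{EMD}(\theta,\pi)=W(\theta-\pi)$. The *worst-case error* of an estimator $\hat\pi$ is $\sup_\pi\mathbb E\,\mathrm{EMD}(\hat\pi,\pi)$.

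### 2.3. Trading MI against QoS

Fix the loss parameter $\beta>0$. For a distribution $c$ on $\mathcal X$, put
$$K(z)=e^{-\beta|z|},\qquad Z_c=K*c,\qquad F_{c,y}(x)=\frac{K(x-y)}{Z_c(x)}.$$

**Definition 2.3 (BA [3]).** The *BA mechanism* $\mathcal C_c$ maps $x$ to $y\in\mathcal X$ with probability $c(y)F_{c,y}(x)$. Given a prior $\theta$, one *BA iteration* replaces $c(y)$ by $c(y)\langle\theta,F_{c,y}\rangle$.

The function $\log Z_c$ is $\beta$-Lipschitz, so $\mathcal C_c$ is $2\beta$-geo-ind [4].

**Definition 2.4 (Excess).** Suppose the report of $\mathcal M$ includes a location $Y\in\mathcal X$ at which the service is provided. For $X\sim\pi$, the *cost* of $\mathcal M$ is
$$\mathcal L_\pi(\mathcal M)=I(X;\mathcal M(X))+\beta\,\mathbb E\,d(X,Y).$$
Its *excess* is $\mathrm{ex}_\pi(\mathcal M)=\mathcal L_\pi(\mathcal M)-\min_{\mathcal M'}\mathcal L_\pi(\mathcal M')$. The *mean excess* of a protocol is $\frac1n\sum_t\mathbb E\,\mathrm{ex}_\pi(\mathcal M_t)$.

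Let $\Phi_\pi(c)=-\langle\pi,\log Z_c\rangle$. We use the classical facts [3] that
$$\mathcal L_\pi(\mathcal C_c)\le\Phi_\pi(c),\qquad \min_{\mathcal M}\mathcal L_\pi(\mathcal M)=\min_c\Phi_\pi(c),\tag{1}$$
and that BA with prior $\theta$, started at the uniform $c$, drives $\Phi_\theta(c)$ to its minimum.

### 2.4. Notation

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\beta$, on $\epsilon$, and on the parameters $\kappa,\gamma$ introduced below. They never depend on $m$, $n$, $\Delta$, $\pi$ or $c$.

We use the tensor Daubechies wavelets with four vanishing moments [22], keeping those whose supports meet $\Omega$. They are written $\psi_{j,i}$, $j\ge0$, and scaled so that the functions $2^j\psi_{j,i}$ are orthonormal. Level $0$ includes the scaling functions. They have the following standard properties.

- Level $j$ has $O(4^j)$ functions, each bounded by $O(1)$ and $O(2^j)$-Lipschitz.
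- The supports at level $j$ lie in squares of side $7\cdot2^{-j}$, which have bounded overlap and are contained in $U=[-7,8]^2$.
- For $j\ge1$, the $\psi_{j,i}$ are orthogonal to polynomials of degree at most 3.
- A locally Lipschitz $g$ equals $\sum g_{j,i}\psi_{j,i}$ uniformly on $\Omega$, where $g_{j,i}=4^j\int g\psi_{j,i}$.

For $\sigma$ on $\Omega$, put $\sigma_j=(\langle\sigma,\psi_{j,i}\rangle)_i$, so that $\|\sigma_j\|_1\lesssim\|\sigma\|_1$, and define
$$\rho(\sigma)=\sum_{j\ge0}2^{-j}\|\sigma_j\|_\infty .$$
The test functions of $W$ have $|g_{j,i}|\lesssim2^{-j}$. Hence, for an absolute constant $C_1\ge1$ and every $J\ge0$,
$$W(\sigma)\le C_1\sum_{j\le J}2^{-j}\|\sigma_j\|_1+C_12^{-J}\|\sigma\|_1.\tag{2}$$

## 3. Statistical properties of the Blahut-Arimoto mechanism

BA mechanisms are smooth on average, uniformly in $c$. For a square $Q$, let $E_Q(F)$ be the error of the best uniform approximation of $F$ on $Q$ by polynomials of degree at most 3.

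**Lemma 3.1.** Let $F$ be $F_{c,y}$ or $\log Z_c$. Every family of squares in $U$ of side $r\le7$ with bounded overlap satisfies $\sum_QE_Q(F)\lesssim r$. Consequently $|\langle\sigma,F\rangle|\lesssim\rho(\sigma)$ for every signed measure $\sigma$ on $\Omega$.

The effect of an input perturbation $\sigma$ on the reports of $\mathcal C_c$ is measured by
$$\|\sigma\|_c^2=\sum_{y\in\mathcal X}c(y)\langle\sigma,F_{c,y}\rangle^2.$$
The invertibility theorem of [1] says that this is a norm when $c$ has full support. We make that quantitative.

**Theorem 3.2.** Suppose $c(y)\ge\kappa/m$ for all $y$, where $\kappa>0$. Every signed measure $\sigma$ on $\mathcal X$ satisfies
$$W(\sigma)\lesssim\|\sigma\|_c^{1/3}\|\sigma\|_1^{2/3},\qquad \|\sigma\|_1\lesssim m^{3/2}\|\sigma\|_c .$$

*Proofs.* In Appendix A.

## 4. Convergence of PRIVIC to the true distribution

A *BA protocol* is a protocol with $\mathcal M_t=\mathcal C_{c_t}$ for all $t$. It is $\kappa$-*regular* if always $c_t(y)\ge\kappa/m$.

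In each cycle, PRIVIC restarts BA from the uniform $c$. One iteration multiplies $c(y)$ by at least $e^{-\sqrt2\beta}$. Thus PRIVIC with at most $n_{\rm BA}$ iterations per cycle is $\kappa$-regular with $\kappa=e^{-\sqrt2\beta n_{\rm BA}}$, whatever its cycle lengths and intermediate estimates. The experiments in [1] use 5 or 8 iterations.

*Remark 1.* The stopping rule in [1] ends BA when successive mechanisms differ by less than $\delta_{\rm BA}$. If the difference is measured entrywise, or by the largest $\ell_1$ norm of a row, then $n_{\rm BA}=O(1+\delta_{\rm BA}^{-2})$ on every grid. Indeed, for an iteration $c\mapsto c'$, the inequalities of Jensen and Pinsker give
$$\Phi_\theta(c)-\Phi_\theta(c')\ge\mathrm{KL}(c'\|c)\ge\tfrac12\|c'-c\|_1^2.$$
Moreover $0\le\Phi_\theta\le\sqrt2\beta$, and corresponding rows of $\mathcal C_c$ and $\mathcal C_{c'}$ differ in $\ell_1$ by at most $2e^{\sqrt2\beta}\|c'-c\|_1$.

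Up to a term independent of $\theta$, the log-likelihood of the reports $Y_1,\dots,Y_n$ is
$$\ell(\theta)=\sum_t\log\langle\theta,F_{c_t,Y_t}\rangle.$$
Call a distribution $\hat\pi$ a *near-MLE* if $\ell(\hat\pi)\ge\max_\theta\ell(\theta)-1$. GIBU drives $\ell$ to its maximum [5], so its limit and all its sufficiently late iterates are near-MLEs.

**Theorem 4.1.** Consider any $\kappa$-regular BA protocol, such as PRIVIC with bounded $n_{\rm BA}$. There is $C=C(\beta,\kappa)$ such that for every $\pi$, $n\ge1$ and $\lambda\ge1$, with probability at least $1-5e^{-\lambda}$, every near-MLE satisfies
$$\mathrm{EMD}(\hat\pi,\pi)\le C\sqrt\lambda\,\min\Big\{\frac{m^{3/2}}{\sqrt n},\ n^{-1/8}\Big\}.$$

**Theorem 4.2.** For every BA protocol, regular or not, every estimator has worst-case error $\gtrsim\min\{m^{3/2}/\sqrt n,\ n^{-1/8}\}$.

*Proofs.* In Appendix A.

Integrating the tail in Theorem 4.1 gives the same rate in expectation, so the two theorems match. Taking $\lambda=2\log n$ gives almost sure convergence to $\pi$. The final mechanism is controlled too: if $c$ minimizes $\Phi_{\hat\pi}$, then (1) and the Lipschitz bound on $\log Z_c$ give $\mathrm{ex}_\pi(\mathcal C_c)\le2\beta\,\mathrm{EMD}(\hat\pi,\pi)$.

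Regularity cannot simply be dropped. If BA is run to its limit in every cycle, PRIVIC may learn nothing.

*Example 4.1.* Take the $3\times3$ grid on the unit square, with centre $o$, and the uniform initial estimate $\theta_0$. The centre is the unique minimizer of $y\mapsto\sum_x\theta_0(x)d(x,y)$. So for small $\beta$ and all $y\ne o$,
$$a_y:=\sum_x\theta_0(x)e^{-\beta(d(x,y)-d(x,o))}<1=a_o.$$
By Jensen's inequality, $\Phi_{\theta_0}(\delta_o)-\Phi_{\theta_0}(c)\le\log\sum_yc(y)a_y<0$ for $c\neq\delta_o$. The limit of BA therefore maps every location to $o$. IBU then returns $\theta_0$, and every later cycle repeats the first, whatever $\pi$ is.

## 5. PRIVIC⁺: optimal statistical utility at the least excess

By Theorem 4.2, a faster rate requires a different kind of report. We keep the BA location for the service and add one weakly biased bit for the statistics.

Fix $\gamma,\Delta\in(0,1]$ and let $C_0=12C_1$. PRIVIC⁺ starts with the uniform $\theta$ and runs cycles of $N=1,2,4,\dots$ users. In a cycle of size $N$, let $J\le H$ be the least integers with
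$$2^J\ge\min\{C_0\sqrt m,\ N^{1/6}\},\qquad 2^H\ge\min\{C_0\sqrt m+\Delta^{-1/2},\ N^{1/6}\}.$$
With a small absolute constant $c_*$, set
$$\alpha_j=c_*\gamma\,2^{-H}\big(2^{-j/2}+2^{(j-J)/2}\,\mathbf 1_{j\le J}\big),\qquad 0\le j\le2H.$$
The first term serves to learn the mechanism, and the second to learn the distribution. The cycle has three steps.

1. Run BA with prior $\theta$ until $\Phi_\theta(c)\le\min\Phi_\theta+4^{-H}$. Running it to the limit is also allowed.
2. Give each user fresh, public, independent uniform signs $e_{j,i}$, and put $w=\sum_{j\le2H}\alpha_j\sum_ie_{j,i}\psi_{j,i}$. A user at $x$ sends $Y\sim\mathcal C_c(x)$ and, independently, a bit $B\in\{\pm1\}$ with mean $w(x)$. The signs count as part of the report.
3. Let $\hat a_{j,i}$ be the average of $Be_{j,i}/\alpha_j$ over the cycle. Replace $\theta$ by a distribution on $\mathcal X$ minimizing $\mathcal N((\theta_j-\hat a_j)_j)$, where
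$$\mathcal N(a)=2^{-J}\sum_{j\le J}2^{-j}\|a_j\|_1+\sum_{j\le2H}2^{-j}\|a_j\|_\infty .$$

Step 3 is a linear program. After $n$ reports, the output $\hat\pi$ is the current $\theta$.

**Theorem 5.1.** PRIVIC⁺ is $(2\beta+\gamma)$-geo-ind. For every $\pi$ and $n$, its mean excess is $O(\min\{\Delta,1/m\}+n^{-1/3})$, and
$$\mathbb E\,\mathrm{EMD}(\hat\pi,\pi)\lesssim\min\Big\{\sqrt{\frac{m(m+1/\Delta)}{n}},\ n^{-1/6}\Big\}.\tag{3}$$

**Theorem 5.2.** For every $\epsilon$-geo-ind protocol, with arbitrary report spaces, every estimator has worst-case error
$$\gtrsim\min\{m/\sqrt n,\ n^{-1/6}\}.\tag{4}$$
If the mean excess is at most $\Delta>0$ for every $\pi$, the worst-case error is also
$$\gtrsim\min\{\sqrt{m/(n\Delta)},\ (n\Delta)^{-1/4},\ 1\}.\tag{5}$$

**Corollary 5.3.** Fix $\epsilon>2\beta$ and consider $\epsilon$-geo-ind protocols.

1. For $n^{-1/3}\le\Delta\le1$, the minimax error subject to mean excess $O(\Delta)$ has the order of the right side of (3).
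2. The unconstrained minimax error has order (4). For $n$ larger than a constant, the least worst-case mean excess compatible with an error of that order is $\Theta(1/m+n^{-1/3})$. PRIVIC⁺ with $\Delta=1$ attains both.

*Proofs.* In Appendix A.

On fine grids, error $\delta$ thus takes order $\delta^{-8}$ reports with PRIVIC and order $\delta^{-6}$ with PRIVIC⁺.

## 6. Limitations

The rates are sharp in $m$, $n$ and $\Delta$, but we have not optimized their dependence on $\beta$, $\kappa$ or $\gamma$. Our value of $\kappa$ is exponentially small in $n_{\rm BA}$, and we make no claim about performance at practical sample sizes. PRIVIC⁺ spends an additional privacy budget $\gamma$, which is arbitrary but fixed, and it replaces GIBU by a linear program. For $\Delta<n^{-1/3}$ we prove only the lower bounds. Users are assumed to be honest and independent.

## 7. Conclusion

With a bounded number of BA iterations per cycle, PRIVIC converges to the true distribution uniformly in the grid, and GIBU extracts from its reports the best possible rate. The remaining loss comes from the smoothness of BA mechanisms. One extra bit per user removes it, at the least possible cost in leakage and distortion, up to constants.

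## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Fix a smooth $\vartheta:\mathbb R^2\to[0,\infty)$ with $\vartheta(z)=|z|$ for $|z|\ge1$ and $\vartheta\le1$ on the unit disc. Put $K_r(z)=\exp(-\beta r\vartheta(z/r))$. Then $|K-K_r|\le\beta r\,\mathbf 1_{|z|<r}$. On $U-U$ we have $K,K_r\asymp1$ and
$$|\nabla^lK_r(z)|\lesssim(r+|z|)^{1-l},\qquad1\le l\le4.$$
Let $F_r$ be $F$ with $K$ replaced by $K_r$ throughout. Put $\mu=(c+\delta_y)/2$, with any $y\in\mathcal X$ if $F=\log Z_c$, and
$$D(x)=\int(r+|x-z|)^{-3}\,d\mu(z).$$
On $U$ we have $D\gtrsim1$ and $|F-F_r|(x)\lesssim r\,\mu\{z:|z-x|<r\}\lesssim r^4D(x)$.

By Jensen's inequality, the $l$-th derivatives of $K_r(\cdot-y)$ and $K_r*c$ are $O(D^{(l-1)/3})$. A fourth derivative of $F_r$ is a sum of products of bounded factors and $p\ge1$ such derivatives, whose orders sum to 4. Each product is $O(D^{(4-p)/3})=O(D)$.

The function $D$ varies by at most a constant factor on $Q$. Taylor's theorem therefore gives $E_Q(F)\lesssim r^4\sup_QD\lesssim r^2\int_QD$. Summing over $Q$ and using $\int_{\mathbb R^2}D\lesssim1/r$ proves the first claim.

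By the vanishing moments, the wavelet coefficients of $F$ then satisfy $\sum_i|F_{j,i}|\lesssim2^{-j}$ for $j\ge1$. The same holds for $j=0$, since $F$ is bounded on $U$. This gives the second claim. ∎

### A.2. Proof of Theorem 3.2

Let $\Lambda(\omega)=(\beta^2+|\omega|^2)^{1/2}$, and let $\|u\|_{(a)}=\|\Lambda^a\hat u\|_{L^2}$ be the norm of $H^a(\mathbb R^2)$. The Fourier transforms of $K$ and of $G(z)=e^{-\beta|z|}/|z|$ are positive multiples of $\Lambda^{-3}$ and $\Lambda^{-1}$, respectively.

Let $T$ be the Fourier multiplier $\Lambda^{-3}$, so that $T\sigma$ is a constant multiple of $K*\sigma$. Write $\|\cdot\|_*=\|\cdot\|_{(-3/2)}$, with inner product $\langle\phi,\phi'\rangle_*=\langle\phi,T\phi'\rangle$. Finite measures belong to $H^{-3/2}$, and
$$\|\delta_x-\delta_{x'}\|_*^2\asymp1-K(x-x')\lesssim|x-x'|.\tag{6}$$

The main step recovers $\sigma$ from the values of $T\sigma$ on $\Omega$ alone.

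**Lemma A.1.** Every finite signed measure $\sigma$ on $\Omega$ satisfies $W(\sigma)\lesssim\|T\sigma\|_{L^2(\Omega)}^{1/3}\|\sigma\|_1^{2/3}$.

*Proof.* By homogeneity, assume $\|\sigma\|_1=1$. Put $f=T\sigma$, and let $\eta>0$ be any upper bound on $\|f\|_{L^2(\Omega)}$. We show that $W(\sigma)\lesssim\eta^{1/3}$, and may assume $\eta\le1/8$. Put $\delta=\sqrt\eta$.

Translate $\Omega$ so that its centre is the origin. Fix a smooth probability density $\varrho$ supported in the disc of radius $1/4$, and let $\chi(\omega)=\int\varrho(v)e^{-iv\cdot\omega}dv$. For $t\in[0,1/2]$ and $v\in\Omega$, the map $S_{t,v}(z)=(1-t)z+tv$ sends $\Omega$ into itself. Let it act on distributions by push-forward, and set
$$A\phi=\int\varrho(v)\,S_{\delta,v}\phi\,dv,\qquad\text{so that}\quad\widehat{A\phi}(\omega)=\chi(\delta\omega)\,\hat\phi((1-\delta)\omega).$$
If $\phi$ is supported in $\Omega$, then $A\phi$ is a smooth function supported in $\Omega$. Hence, for every such $\phi\in H^{-3/2}$,
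$$|\langle\phi,\sigma\rangle_*|\le\|\phi-A\phi\|_*\|\sigma\|_*+\eta\,\|A\phi\|_{L^2}.\tag{7}$$

*Step 1: the norm $\|\sigma\|_*$.* By (6), $\|\sigma-A\sigma\|_*\lesssim\sqrt\delta$. Also $\|A\sigma\|_{L^2}\lesssim1/\delta$. So (7) gives $\|\sigma\|_*^2\lesssim\sqrt\delta\,\|\sigma\|_*+\delta$, and therefore $\|\sigma\|_*\lesssim\sqrt\delta$.

*Step 2: frequency bands.* Let $L\ge1$. Let $u$ be real, with $\hat u$ supported in $\{|\omega|\le2L\}$ and $\|u\|_{(3/2)}\le1$. We claim that
$$|\langle\sigma,u\rangle|\lesssim\sqrt{L\eta}.\tag{8}$$
Let $\mathcal H$ be the closed subspace of real elements of $H^{-3/2}$ supported in $\Omega$. By the Riesz theorem, there is $\phi\in\mathcal H$ with $\|\phi\|_*\le1$ and $\langle\phi,\phi'\rangle_*=\langle\phi',u\rangle$ for all $\phi'\in\mathcal H$. For $S=S_{t,v}$ we have $S\phi\in\mathcal H$, so
$$\|S\phi-\phi\|_*^2=\big(\|S\phi\|_*^2-\|\phi\|_*^2\big)-2\langle\phi,u\circ S-u\rangle.$$
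A change of variables in frequency gives $\|S\phi\|_*^2\le(1-t)^{-2}\|\phi\|_*^2$, so the bracket is at most $6t$. For the last term, write
$$u(Sz)-u(z)=\int_0^t(v-z)\cdot(\nabla u)(S_{t',v}z)\,dt'.$$
Multiplying by a fixed smooth compactly supported cutoff, equal to 1 near $\Omega$, does not change the pairing with $\phi$. Composition with $S_{t',v}$, and multiplication by the cutoff times a coordinate of $v-z$, are uniformly bounded on $H^{3/2}$. The last term is thus $O(t\|\nabla u\|_{(3/2)})=O(tL)$. We obtain
$$\|S_{t,v}\phi-\phi\|_*^2\lesssim tL,\qquad\text{and hence}\qquad\|A\phi-\phi\|_*\lesssim\sqrt{\delta L}.$$

The triangle inequality gives $\|S_{t,v}\phi-S_{t,0}\phi\|_*^2\lesssim tL$. Averaging over $v$ with density $\varrho$ yields
$$\int\Lambda(\omega)^{-3}\big(1-\operatorname{Re}\chi(t\omega)\big)\,|\hat\phi((1-t)\omega)|^2\,d\omega\lesssim tL.$$
Since $|\chi|<1$ away from the origin and $\chi\to0$ at infinity, $1-\operatorname{Re}\chi\gtrsim1$ outside the unit disc. Taking $t=1/R$ gives $\int_{R\le|\omega|\le2R}|\hat\phi|^2\lesssim LR^2$ for $R\ge2$. Also $\int_{|\omega|\le2}|\hat\phi|^2\lesssim1$. By the rapid decay of $\chi$,
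$$\|A\phi\|_{L^2}^2\lesssim1+L\sum_{R=2,4,8,\dots}R^2(1+\delta R)^{-4}\lesssim L/\delta^2 .$$
Now $\langle\sigma,u\rangle=\langle\phi,\sigma\rangle_*$, and (7) bounds this by $O(\delta\sqrt L+\eta\sqrt L/\delta)$. This proves (8).

By duality, (8) says that $\int_{|\omega|\le2L}\Lambda^3|\hat f|^2\lesssim L\eta$. Split $f=\sum_{L=1,2,4,\dots}f_L$ into the bands $\{|\omega|\le2\}$ for $L=1$ and $\{L<|\omega|\le2L\}$ for $L\ge2$. The sum converges uniformly, since $\hat f\in L^1$, and
$$\|f_L\|_{L^2(\mathbb R^2)}\lesssim\sqrt\eta/L.$$

*Step 3: values outside the map.* Cauchy-Schwarz in $\omega_1$ and Plancherel in $\omega_2$ give, for $a,a'\in\mathbb R$,
$$\|f_L(a,\cdot)\|_{L^2(\mathbb R)}\lesssim\sqrt{\eta/L},\qquad\|f_L(a,\cdot)-f_L(a',\cdot)\|_{L^2(\mathbb R)}\lesssim|a-a'|\sqrt{\eta L}.$$
Sum over $L$, using for the difference the second bound when $L\le1/|a-a'|$ and the first otherwise. This gives
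$$\|f(a,\cdot)\|_{L^2(\mathbb R)}\lesssim\sqrt\eta,\qquad\|f(a,\cdot)-f(a',\cdot)\|_{L^2(\mathbb R)}\lesssim\sqrt{\eta|a-a'|}.\tag{9}$$
The same bounds hold on horizontal lines. For $0<r\le1/2$, put $w_r(z)=r\,(r+\operatorname{dist}(z,\Omega))^{-3}$. We claim that
$$\int_{\mathbb R^2}|f|\,w_r\lesssim\eta/r^2+\sqrt{\eta/r}.\tag{10}$$
The plane consists of $\Omega$, four half-strips facing its sides, and four quadrants at its corners.

- The integral over $\Omega$ is at most $\eta/r^2$.
- Fix a side. Since $\int_\Omega|f|\le\eta$, some parallel cross-section of $\Omega$ within distance $r$ of that side has $\int|f|\le\eta/r$. By (9), the cross-section of the half-strip at distance $t$ from $\Omega$ has $\int|f|\lesssim\eta/r+\sqrt{\eta(r+t)}$. Integrating against $r(r+t)^{-3}dt$ gives the bound in (10).
- In a quadrant, use coordinates $t,t'\ge0$ from the corner. Cauchy-Schwarz in $t'$ and (9) bound the inner integral by $O(\sqrt\eta\,r(r+t)^{-5/2})$. Its integral in $t$ is $O(\sqrt{\eta/r})$.

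*Step 4: Lipschitz test functions.* Let $g$ be a test function for $W$. Put $g^{(0)}=0$, and for $j\ge1$ let $g^{(j)}$ be the mollification of $g$ by $\varrho$ at scale $r=2^{-j}$. Let $u_j$ be $g^{(j)}-g^{(j-1)}$ multiplied by a smooth cutoff at scale $r$, equal to 1 on $\Omega$ and supported within distance $r$ of $\Omega$. Then $|\nabla^lu_j|\lesssim r^{1-l}$ for $0\le l\le4$.

Let $P=(\beta^2-\partial_1^2-\partial_2^2)^2$. Then $T^{-1}u_j$ is a constant multiple of $G*Pu_j$. With a smooth cutoff at scale $r$, split $G=G_0+G_1$, where $G_0$ is supported in $\{|z|\le2r\}$ and $G_1$ vanishes on $\{|z|\le r\}$. Direct computation gives
$$\|G_0\|_{L^1}\lesssim r,\qquad|PG_1(z)|\lesssim(r+|z|)^{-5}.$$
So $G_0*Pu_j$ is $O(r^{-2})$ and is supported within distance $3r$ of $\Omega$. For the other part,
$$|(PG_1)*u_j|(z)\lesssim r\int_{|z'|\ge\operatorname{dist}(z,\Omega)-r}(r+|z'|)^{-5}dz'\lesssim w_r(z).$$
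Thus $|T^{-1}u_j|\lesssim w_r$, and (10) bounds $\langle\sigma,u_j\rangle=\int f\,T^{-1}u_j$. Since $|g-g^{(J)}|\lesssim h:=2^{-J}$, summing over $1\le j\le J$ gives
$$|\langle\sigma,g\rangle|\lesssim h+\eta/h^2+\sqrt{\eta/h}.$$
Choose $h\asymp\eta^{1/3}$. ∎

**Lemma A.2.** Let $\sigma$ be supported on $\mathcal X$, and put $f=T\sigma$ and $\eta^2=\frac1m\sum_{y\in\mathcal X}f(y)^2$. Then $\|\sigma\|_1\lesssim m^{3/2}\eta$ and $\|f\|_{L^2(\Omega)}\lesssim\eta$.

*Proof.* Let $\|\sigma\|_2$ be the Euclidean norm of the weights of $\sigma$. Fix a smooth $\zeta$ supported in the disc of radius $1/7$, with $\zeta(0)=1$, and put $u=\sum_x\sigma(x)\zeta((\cdot-x)/s)$. The summands have disjoint supports, so $\|u\|_{(0)}\lesssim s\|\sigma\|_2$ and $\|u\|_{(2)}\lesssim s^{-1}\|\sigma\|_2$. Hölder's inequality gives $\|u\|_{(3/2)}\lesssim s^{-1/2}\|\sigma\|_2$. Therefore
$$\|\sigma\|_2^2=\langle\sigma,u\rangle\lesssim s^{-1/2}\|\sigma\|_2\|\sigma\|_*,\qquad\|\sigma\|_*^2=\langle\sigma,f\rangle\le\|\sigma\|_2\,\eta/s.$$
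It follows that $\|\sigma\|_*\lesssim s^{-3/2}\eta$ and $\|\sigma\|_1\le s^{-1}\|\sigma\|_2\lesssim s^{-3}\eta$.

For the second claim, write
$$[f]_Q^2=\iint_{Q\times Q}\frac{|\nabla f(z)-\nabla f(z')|^2}{|z-z'|^{3}}\,dz\,dz'.$$
On the unit square $Q$, the fractional Bramble-Hilbert lemma [23] states that every $f\in H^{3/2}(Q)$ is within $O([f]_Q)$ of an affine function in the $H^{3/2}(Q)$ norm. By Sobolev embedding, the same holds in the supremum norm. An affine function is bounded by its values at the vertices. Rescaling to a grid cell $Q$ thus gives
$$\|f\|_{L^2(Q)}^2\lesssim s^2\sum_{y\text{ vertex of }Q}f(y)^2+s^3[f]_Q^2.$$
Finally, $\sum_Q[f]_Q^2\le[f]_{\mathbb R^2}^2\asymp\int|\omega|^3|\hat f|^2\le\|\sigma\|_*^2\lesssim s^{-3}\eta^2$. Summing over the cells completes the proof. ∎

*Proof of Theorem 3.2.* Put $\sigma'=\sigma/Z_c$. Then $\|\sigma'\|_1\asymp\|\sigma\|_1$. Since $Z_c$ is bounded by 1 and $\beta$-Lipschitz, $W(\sigma)\le(1+\beta)W(\sigma')$. Moreover,
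$$\|\sigma\|_c^2=\sum_yc(y)(K*\sigma')(y)^2\ge\frac\kappa m\sum_y(K*\sigma')(y)^2.$$
Apply Lemmas A.1 and A.2 to $\sigma'$. ∎

### A.3. Proof of Theorem 4.1

**Lemma A.3.** For $\tau>0$ and an integer $I\ge0$, the signed measures on $\Omega$ with $\|\sigma\|_1\le\tau$ can be partitioned into $\exp(O(4^I))$ classes of $\rho$-diameter $O(\tau8^{-I})$.

*Proof.* Assume $\tau=1$. Put $\delta_j=4^{j-2I}$ for $j\le I$, and $\delta_j=4^{-I}2^{(j-I)/2}$ for $j>I$. Classify $\sigma$ by the vectors $\sigma_j/\delta_j$, $j\ge0$, with entries rounded towards zero. Each class has diameter at most $2\sum_j2^{-j}\delta_j\lesssim8^{-I}$.

At level $j$ we obtain an integer vector of dimension at most $D=C4^j$ and $\ell_1$ norm at most $a=C/\delta_j$, for an integer constant $C$. There are at most $2^{\min(a,D)}\binom{D+\lfloor a\rfloor}{D}$ such vectors. The logarithm of this number is at most
$$\min(a,D)\,\log\frac{2e(a+D)}{\min(a,D)}.$$
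This is $O(4^j(1+I-j))$ for $j\le I$, and $O(4^I2^{-(j-I)/2}(1+j-I))$ for $j>I$. The sum over $j$ is $O(4^I)$. ∎

Put $V(\theta)=\sum_t\|\theta-\pi\|_{c_t}^2$.

**Lemma A.4.** For every BA protocol and $\lambda\ge1$, with probability at least $1-5e^{-\lambda}$, every distribution $\theta$ with $\ell(\theta)\ge\ell(\pi)-1$ satisfies
$$V(\theta)\lesssim\big(\sqrt n\,\|\theta-\pi\|_1\big)^{1/2}+\lambda.$$

*Proof.* Let $\mathbb E_t$ denote expectation given everything that precedes the $t$-th report, including $c_t$. Put
$$u_t=\frac{\langle\theta-\pi,F_{c_t,Y_t}\rangle}{\langle\pi,F_{c_t,Y_t}\rangle},\qquad\xi_t(\theta)=\log(1+u_t),\qquad M(\theta)=\sum_t(\xi_t-\mathbb E_t\xi_t).$$
The conditional law of $Y_t$ is $c_t(y)\langle\pi,F_{c_t,y}\rangle$. Also $\sum_yc(y)F_{c,y}=1$, and $F_{c,y}\asymp1$ on $\Omega$. Hence $\mathbb E_tu_t=0$, $\mathbb E_tu_t^2\asymp\|\theta-\pi\|_{c_t}^2$ and $1+u_t\asymp1$. On this range $u-\log(1+u)\asymp u^2$, so for some constant $a_1>0$,
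$$\ell(\theta)-\ell(\pi)\le M(\theta)-a_1V(\theta).\tag{11}$$
Since $|\xi_t|\lesssim|u_t|\lesssim1$, there is $C_2$ with $\mathbb E_te^{a(\xi_t-\mathbb E_t\xi_t)}\le\exp(C_2a^2\|\theta-\pi\|_{c_t}^2)$ for $0<a\le1$. Thus, for each fixed $\theta$,
$$\mathbb E\exp\big(aM(\theta)-C_2a^2V(\theta)\big)\le1.\tag{12}$$
Fix $a=\min\{1,a_1/(4C_2)\}$. By Lemma 3.1, uniformly in the history,
$$|\xi_t(\theta)-\xi_t(\theta')|+\|\theta-\theta'\|_{c_t}\lesssim\rho(\theta-\theta').\tag{13}$$

For $I\ge0$, let $\Theta_I$ be the set of distributions with $\|\theta-\pi\|_1\le16^I/\sqrt n$. For each $l\ge I$, Lemma A.3 gives a deterministic net in $\Theta_I$ of size $\exp(O(4^l))$, in which every $\theta\in\Theta_I$ has a representative $\theta^l$ with
$$\rho(\theta-\theta^l)\lesssim16^I8^{-l}/\sqrt n.$$
Apply the Azuma-Hoeffding inequality, using (13), and take a union bound over the pairs $(\theta^l,\theta^{l+1})$. Outside an event of probability $e^{-\lambda-l}$, all $\theta\in\Theta_I$ satisfy
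$$M(\theta^{l+1})-M(\theta^l)\lesssim16^I8^{-l}\big(2^l+\sqrt\lambda\big).$$
By (13), $M(\theta^l)\to M(\theta)$. Summing over $l\ge I$ gives
$$M(\theta)-M(\theta^I)\lesssim4^I+2^I\sqrt\lambda\lesssim4^I+\lambda.$$
By (12), Markov's inequality and a union bound, outside an event of probability $e^{-\lambda-I}$ all the points $\theta^I$ satisfy
$$M(\theta^I)\le\tfrac{a_1}4V(\theta^I)+O(4^I+\lambda).$$
By (13) again, $V(\theta^I)\le2V(\theta)+O(4^I)$. Inserting these bounds in (11) gives
$$\ell(\theta)-\ell(\pi)\le-\tfrac{a_1}2V(\theta)+O(4^I+\lambda)\qquad\text{for all }\theta\in\Theta_I.$$
The failure probabilities sum to at most $e^{-\lambda}\sum_{I\ge0}\big(e^{-I}+\sum_{l\ge I}e^{-l}\big)<5e^{-\lambda}$. For a given $\theta$, use the least $I$ with $\theta\in\Theta_I$. It satisfies $4^I\lesssim1+(\sqrt n\|\theta-\pi\|_1)^{1/2}$. ∎

*Proof of Theorem 4.1.* Work on the event of Lemma A.4. Put $\tau=\|\hat\pi-\pi\|_1$ and $v=\sqrt{V(\hat\pi)/n}$. Some $t$ has $\|\hat\pi-\pi\|_{c_t}\le v$. Theorem 3.2 for this $c_t$, together with Lemma A.4, gives
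$$\mathrm{EMD}(\hat\pi,\pi)\lesssim v^{1/3}\tau^{2/3},\qquad\tau\lesssim m^{3/2}v,\qquad nv^2\lesssim(\sqrt n\,\tau)^{1/2}+\lambda.$$
Using $\tau\le2$, we get $v\lesssim\sqrt\lambda\,n^{-3/8}$, and hence $\mathrm{EMD}(\hat\pi,\pi)\lesssim\lambda^{1/6}n^{-1/8}$.

Using $\tau\lesssim m^{3/2}v$ instead, we get $(\sqrt n\,v)^2\lesssim m^{3/4}(\sqrt n\,v)^{1/2}+\lambda$. Thus $\sqrt n\,v\lesssim\sqrt m+\sqrt\lambda$, and $\mathrm{EMD}(\hat\pi,\pi)\lesssim mv\lesssim\sqrt\lambda\,m^{3/2}/\sqrt n$. ∎

### A.4. Proof of Theorem 5.1

*Privacy.* By bounded overlap and $J\le H$,
$$\|w\|_\infty\lesssim\sum_j\alpha_j\lesssim c_*\gamma2^{-H},\qquad\operatorname{Lip}(w)\lesssim\sum_j2^j\alpha_j\lesssim c_*\gamma,$$
with absolute constants. Choose $c_*$ so that $\|w\|_\infty\le2^{-H-1}$ and $\operatorname{Lip}(w)\le\gamma/2$. Then $\log(1\pm w)$ is $\gamma$-Lipschitz for every choice of signs. The signs do not depend on $x$, so the report is $(2\beta+\gamma)$-geo-ind.

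*Estimation in one cycle.* Each $\hat a_{j,i}$ averages $N$ independent variables that are bounded by $1/\alpha_j$ and have mean $\langle\pi,\psi_{j,i}\rangle$. The variance bound, and Hoeffding's inequality with a union bound, give respectively
$$\mathbb E\|\hat a_j-\pi_j\|_1\lesssim\frac{4^j}{\alpha_j\sqrt N},\qquad\mathbb E\|\hat a_j-\pi_j\|_\infty\lesssim\frac{\sqrt{j+1}}{\alpha_j\sqrt N}.$$
Let $\sigma=\theta-\pi$ for the updated $\theta$. By minimality, $\mathcal N((\sigma_j)_j)\le2\mathcal N((\hat a_j-\pi_j)_j)$. Bound $\alpha_j$ below by its second term in the first sum of $\mathcal N$, and by its first term in the second sum. This gives
$$\mathbb E\,\mathcal N((\sigma_j)_j)\lesssim\frac{2^H}{\sqrt N}\Big(\sum_{j\le J}2^{(j-J)/2}+\sum_{j\ge0}2^{-j/2}\sqrt{j+1}\Big)\lesssim\frac{2^H}{\sqrt N}.\tag{14}$$

*Error.* The last completed cycle has $n/4<N\le n$. There are two cases.

If $C_0\sqrt m\ge N^{1/6}$, then $2^J=2^H\asymp N^{1/6}$. By (2) and (14),
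$$\mathbb E\,W(\sigma)\lesssim2^{J+H}/\sqrt N+2^{-J}\lesssim n^{-1/6}.$$
In this case $m/\sqrt n\gtrsim n^{-1/6}$, so (3) holds.

Otherwise $C_0\sqrt m\le2^J<2C_0\sqrt m$. Distinct locations are at least $s/3$ apart, so $\|\sigma\|_1\le6\sqrt m\,W(\sigma)$. The last term of (2) is therefore at most $W(\sigma)/2$, and (14) gives $\mathbb E\,W(\sigma)\lesssim2^{J+H}/\sqrt N$. Since $2^H\lesssim\sqrt{m+1/\Delta}$ and $2^J\le2^H\le2N^{1/6}$, (3) holds again.

*Excess.* The levels $j>2H$ contribute $O(4^{-H})$ to $\rho(\sigma)$. By (14) and $8^H\lesssim\sqrt N$,
$$\mathbb E\,\rho(\sigma)\lesssim2^H/\sqrt N+4^{-H}\lesssim4^{-H}\lesssim\min\{\Delta,1/m\}+N^{-1/3}.\tag{15}$$
Consider a cycle that starts with the estimate $\theta$. By (1), step 1 and Lemma 3.1,
$$\mathrm{ex}_\pi(\mathcal C_c)\le4^{-H}+2\sup_{c'}|\langle\theta-\pi,\log Z_{c'}\rangle|\lesssim4^{-H}+\rho(\theta-\pi).$$
Given $X$, the pair $(e,B)$ is independent of $Y$, so it adds at most $I(X;e,B)$ to the cost. Comparing with the uniform law of $(e,B)$ and using $\mathrm{KL}\le\chi^2$ gives $I(X;e,B)\le\mathbb E\,w(X)^2\le4^{-H}$.

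For $t\ge2$, the cycle of user $t$ and the preceding cycle both have size $\asymp t$. By (15), the expected excess of user $t$ is $O(\min\{\Delta,1/m\}+t^{-1/3})$. For $t=1$ it is $O(1)$. Averaging over $t$ completes the proof. ∎

### A.5. Proof of Theorems 4.2 and 5.2

Let $o=(0,0)$ and $p=1/(1+e^{3\beta})$.

**Lemma A.5.** If $\pi(o)\ge1-p$, every mechanism satisfies $I(X;\mathcal M(X))\le2\,\mathrm{ex}_\pi(\mathcal M)$.

*Proof.* Fix $y\in\mathcal X$ and put $a=e^{2\beta d(o,y)}\in[1,e^{3\beta}]$. By the triangle inequality and $p(1+a)\le1$,
$$\sum_x\pi(x)e^{-2\beta(d(x,y)-d(x,o))}\le(1-p)/a+pa\le1.$$
By Jensen's inequality, as in Example 4.1, $\delta_o$ minimizes $\Phi_\pi$ when the loss parameter is $2\beta$. So (1), applied with $2\beta$, gives
$$I(X;\mathcal M(X))+2\beta\,\mathbb E\,d(X,Y)\ge2\beta\,\mathbb E\,d(X,o).$$
Hence $\mathcal L_\pi(\mathcal M)\ge\frac12I(X;\mathcal M(X))+\beta\,\mathbb E\,d(X,o)$. The last term is the cost of always reporting $o$, so it is at least the optimal cost. ∎

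We prove the three lower bounds together. Set $(R,q)=(n,4)$ for Theorem 4.2, $(R,q)=(n,3)$ for (4), and $(R,q)=(n\Delta,2)$ for (5). In each case, the claim is that the worst-case error is
$$\gtrsim\min\{m^{(q-1)/2}/\sqrt R,\ R^{-1/(2q)},\ 1\}.\tag{16}$$

*The hypotheses.* Assume first that $m\ge3600$. Let $k$ be even with $2\le k\le\sqrt m/30$, and tile $[0,1]\times[0,1/2]$ by $k^2/2$ squares $Q$ of side $1/k$. The grid spacings are at most $1/(10k)$, so some multiple $h$ of the horizontal spacing lies in $[1/(20k),1/(10k)]$.

Let $x_Q$ be a grid point nearest to the centre of $Q$. The five points $x_Q+(ih,0)$, $-2\le i\le2$, are grid points inside $Q$. Let $\mu_Q$ give each of them weight 1, and let $\nu_Q$ give them the weights $(1,-4,6,-4,1)/6$. The measure $\nu_Q$ annihilates polynomials of degree at most 3. For signs $v=(v_Q)$ and $0<\tau\le1/2$, define the distribution
$$\pi_v=(1-p)\delta_o+\frac{2p}{5k^2}\sum_Q(\mu_Q+\tau v_Q\nu_Q).$$
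Let $\mathbb P_v$ be the law of the transcript under $\pi_v$, and let $v^Q$ be $v$ with $v_Q$ reversed.

*Reduction to testing.* The functions $g_Q(z)=(h-|z-x_Q|)_+$ have disjoint supports, and every signed sum of them is 1-Lipschitz. Therefore
$$\mathrm{EMD}(\hat\pi,\pi_v)\ge\sum_Q|\langle\hat\pi-\pi_v,g_Q\rangle|.$$
Reversing $v_Q$ changes $\langle\pi_v,g_Q\rangle$ by $4p\tau h/(5k^2)$. Pairing $v$ with $v^Q$ in the term indexed by $Q$ gives
$$\operatorname{avg}_v\mathbb E_v\,\mathrm{EMD}(\hat\pi,\pi_v)\gtrsim\frac\tau k\Big(1-\operatorname{avg}_{v,Q}\mathrm{TV}(\mathbb P_v,\mathbb P_{v^Q})\Big).\tag{17}$$

*Information in one report.* Fix $v$ and an $\epsilon$-geo-ind mechanism $\mathcal M$, with $\epsilon=2\beta$ in the BA case. Let $r(x)$ be the density of the law of $\mathcal M(x)$ with respect to the output law under $\pi_v$. In this paragraph, $\mathbb E$ refers to that output law. Geo-ind and $\langle\pi_v,r\rangle=1$ imply $r(x)\asymp1$ and $|r(x)-r(x')|\lesssim d(x,x')$ almost surely. Since $\mathrm{KL}\le\chi^2$, the divergence between the output laws under $\pi_v$ and $\pi_{v^Q}$ is
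$$O\big(\tau^2k^{-4}\,\mathbb E\langle\nu_Q,r\rangle^2\big).$$
We bound $\Sigma=\sum_Q\mathbb E\langle\nu_Q,r\rangle^2$ in three ways.

- For a BA mechanism, $r=F_{c,Y}/\langle\pi_v,F_{c,Y}\rangle$. So $|\langle\nu_Q,r\rangle|\lesssim E_Q(F_{c,Y})$, and Lemma 3.1 gives $\Sigma\lesssim k^{-2}$.
- For any geo-ind mechanism, $|\langle\nu_Q,r\rangle|\lesssim1/k$, so $\Sigma\lesssim1$.
- We have $\langle\nu_Q,r\rangle=\langle\nu_Q,r-1\rangle$, and $\pi_v(x)\gtrsim k^{-2}$ on the support of $\nu_Q$. Also $(r-1)^2\lesssim r\log r-r+1$ for bounded $r$. With Lemma A.5, this gives
$$\Sigma\lesssim k^2\sum_x\pi_v(x)\,\mathbb E(r(x)-1)^2\lesssim k^2I(X;\mathcal M(X))\lesssim k^2\,\mathrm{ex}_{\pi_v}(\mathcal M).$$

*Conclusion.* These bounds hold for every history. In all three cases, the chain rule for KL therefore gives
$$\operatorname{avg}_Q\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^Q})\lesssim\tau^2Rk^{-2q}.$$
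Take $\tau$ to be a small constant times $\min\{1,k^q/\sqrt R\}$. By Pinsker's inequality and (17), the worst-case error is $\gtrsim\min\{1/k,\ k^{q-1}/\sqrt R\}$. Choosing the admissible $k$ nearest to $R^{1/(2q)}$ gives (16).

If $m<3600$, use instead the two distributions on $\{o,o'\}$, with $o'=(1,0)$, that give $o'$ the masses $p(1\pm\tau)/2$. Their EMD is $p\tau$. With $\nu=\delta_{o'}-\delta_o$, the quantity $\mathbb E\langle\nu,r\rangle^2$ is $O(1)$, and by the third argument above it is also at most a constant times the excess. So the divergence between the transcripts is $O(\tau^2R)$. The two-point bound gives an error $\gtrsim\min\{1,R^{-1/2}\}$, which implies (16) for bounded $m$. ∎

### A.6. Proof of Corollary 5.3

The upper bounds follow from Theorem 5.1 with $\gamma=\min\{1,\epsilon-2\beta\}$.

For the lower bound in part 1, (4) suffices when $\Delta\ge1/m$. If $n^{-1/3}\le\Delta<1/m$, then $m^2<\Delta^{-2}\le n\Delta$. The minimum in (5) is then $\sqrt{m/(n\Delta)}$, which is at least a constant times the right side of (3).

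For part 2, let $\Delta>0$ bound the mean excess, for all $\pi$, of a protocol with worst-case error $O(\min\{m/\sqrt n,\ n^{-1/6}\})$. For large $n$, this error is too small for the minimum in (5) to equal 1. Hence
$$\min\{\sqrt{m/(n\Delta)},\ (n\Delta)^{-1/4}\}\lesssim\min\{m/\sqrt n,\ n^{-1/6}\}.$$
If $m\le n^{1/3}$, this gives $\Delta\gtrsim\min\{1/m,\ n/m^4\}=1/m$. If $m>n^{1/3}$, it gives $\Delta\gtrsim\min\{mn^{-2/3},\ n^{-1/3}\}=n^{-1/3}$. In both cases $\Delta\gtrsim1/m+n^{-1/3}$. ∎
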